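# A Short Proof for Weighted One-Against-All

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weighted One-Against-All reduction of Beygelzimer, Langford, and Zadrozny turns a multi-label problem into an importance-weighted binary problem, and guarantees that the multi-label error rate is at most the weighted binary loss. The original proof searches for the most efficient strategy of an adversary. We show that this search can be replaced by expanding a single product. The resulting proof takes a few lines and keeps the original weights and constants.

## Introduction

A binary learner can be used to choose among $n$ labels by asking it, for each label, whether that label is correct, and then picking at random among the labels it accepts. This is the one-against-all reduction. It turns an average binary error rate of $\epsilon$ into a multiclass error rate of at most $(n-1)\epsilon$. Bounds of this type go back to (Guruswami & Sahai 1999; Allwein, Schapire, & Singer 2000).

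Beygelzimer, Langford, and Zadrozny (2005), whom we cite as BLZ, improved the reduction by giving different importances to positive and negative examples. Their main theorem (Theorem 2 in their paper) bounds the error rate by the importance-weighted binary loss, even when an example has several correct labels. Combined with Costing (Zadrozny, Langford, & Abe 2003), it lowers the factor $n-1$ to about $n/2$.

BLZ prove the theorem by maximizing the error that an adversary obtains per unit of importance. They first argue that the adversary needs at most one false positive. An exchange argument then moves the number of false negatives to one of its extremes, and finally the three surviving strategies are compared. We know of no other proof. The survey (Beygelzimer *et al.* 2015) gives the intuition and the multiclass bound, and refers back to BLZ.

Our proof rests on one line. If an example with $k$ correct labels receives $t$ true positives, $p$ false positives, and $q$ false negatives, then $k=t+q$ and

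$$(p+t)(p+q)=p^2+pk+tq\;\ge\;p(k+1).$$

This simplifies the analysis in two ways.

1. The inequality holds for all $p$ and $q$ at once, so there is nothing to optimize and no list of strategies to justify.
2. The only cases left are the two branches of the prediction rule: either some label is accepted or none is. Each branch accounts for one of the two expressions in the weights.

The reduction, the weights, and the bounds proved below are due to BLZ; our contribution is the argument. Its ingredients are familiar. Dropping the term $tq$ above amounts to the folklore fact that the precision of a predicted set is at least its Jaccard index (see (Godbole & Sarawagi 2004) for these measures). Comparing multi-label losses one example at a time is also standard; see, for instance, (Wu & Zhu 2020).

We begin with notation and the one-against-all prediction rule. We then prove the main theorem, derive the bound for the composition with Costing, and close by comparing the two proofs. No outside result is used.

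## Basic Notions

Let $X$ be a feature space and let $[n]=\{1,\dots,n\}$, with $n\ge 2$. A *multi-label example* is a pair $(x,Y)$, where $x\in X$ and $Y\subseteq[n]$ is the set of correct labels. Multiclass classification is the case $|Y|=1$. A randomized predictor $f:X\to[n]$ has error rate

$$e_S(f,D)=\Pr[f(x)\notin Y],$$

where the probability is over $(x,Y)\sim D$ and the randomness of $f$.

For a binary classifier $h$, the error rate on ordinary examples $(z,b)$ and the loss on *importance-weighted* examples $(z,b,w)$ are, respectively,

$$e(h,D)=\Pr_{(z,b)\sim D}[h(z)\ne b],\qquad e_W(h,D)=E_{(z,b,w)\sim D}\big[w\,I(h(z)\ne b)\big].$$

Here $I(\cdot)$ is the indicator function. As in BLZ, the $n$ binary classifiers of the reduction are treated as one function $h:X\times[n]\to\{0,1\}$.

## The One-Against-All Reduction

The weighted and unweighted reductions predict in the same way.

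> **WOA-Test**$(h)$, on input $x$. Let $P=P(x)=\{y\in[n]:h(x,y)=1\}$. Output a uniformly random element of $P$, or of $[n]$ if $P$ is empty.

For an example $(x,Y)$, count the true positives, false positives, and false negatives:

$$t=|P\cap Y|,\qquad p=|P\setminus Y|,\qquad q=|Y\setminus P|.$$

The number of correct labels is $k=|Y|=t+q$. The prediction on this example is wrong with probability

$$r=\begin{cases}(n-k)/n & \text{if } P=\emptyset,\\[2pt] p/(p+t) & \text{otherwise,}\end{cases}$$

and $e_S(\text{WOA-Test}(h),D)=E_D[r]$.

## Weighted One Against All

On an example with $k$ correct labels, negative and positive binary examples receive the importances

$$w_0=\frac{n}{k+1},\qquad w_1=\max\left\{\frac{n}{k+1},\ \frac{n-k}{k}\right\}.$$

These are exactly the weights of BLZ, since the first entry attains the maximum if and only if $n\le k^2+k$. When $k=0$ there are no positive examples, and we put $w_1=w_0$.

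> **WOA-Train**$(B,S)$. For each $(x,Y)\in S$ and each $y\in[n]$, form the example $((x,y),b,w_b)$ with $b=I(y\in Y)$. Run the importance-weighted learner $B$ on these examples and return its classifier.

The induced distribution $\text{WOA-Train}(D)$ is the law of $((x,y),b,w_b)$ when $(x,Y)\sim D$ and $y$ is independent and uniform in $[n]$. Averaging over $y$ gives

$$e_W(h,\text{WOA-Train}(D))=E_D[\ell],\qquad\text{where }\ \ell=\frac{p\,w_0+q\,w_1}{n}.$$

**Theorem 1.** (WOA error efficiency) *Let $h$ be any binary classifier, such as the output of* WOA-Train *for any learner and sample. Let $D$ be any distribution on $X\times 2^{[n]}$ in which every example has a correct label or, more generally, in which $\Pr[Y=P(x)=\emptyset]=0$. Then*

$$e_S(\text{WOA-Test}(h),D)\le e_W(h,\text{WOA-Train}(D)).$$

*Proof.* It suffices to show that $r\le\ell$ whenever $Y$ and $P$ are not both empty.

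If $P$ is empty, then $p=0$ and $q=k\ge1$, so $r=(n-k)/n\le kw_1/n=\ell$.

Otherwise $p+t>0$. Since $t+q=k$ and $p$ is an integer,

$$(p+t)(p+q)=p^2+pk+tq\ge p(k+1).$$

Dividing by $(p+t)(k+1)$ gives

$$r=\frac{p}{p+t}\le\frac{p+q}{k+1}.\tag{1}$$

The right side is at most $\ell$, because both weights are at least $n/(k+1)$. ∎

**Empty Label Sets** BLZ state the theorem without a condition on empty label sets, but one is needed. If $Y$ is always empty and $h\equiv0$, then $h$ makes no binary error while every predicted label is wrong. The inequality would read $1\le0$, whatever the weights. This is the only exception: on the event $Y=P=\emptyset$ we have $r=1$ and $\ell=0$, and elsewhere $r\le\ell$. Thus the bound holds for every $D$ once $\Pr[Y=P(x)=\emptyset]$ is added to its right side.

**Arbitrary Weights** The argument of BLZ also produces a formula for the adversary's best efficiency under any weights. Theorem 1 no longer needs this formula, but it too follows from (1), which does not involve the weights.

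**Theorem 2.** (Efficiency for arbitrary weights) *Fix $Y$ with $1\le k<n$, and let $w_0,w_1$ be any positive numbers. The maximum of $r/(pw_0+qw_1)$ over all $P\ne Y$ is*

$$M=\max\left\{\frac{n-k}{knw_1},\ \frac1{kw_1+w_0},\ \frac1{(k+1)w_0}\right\}.$$

*Proof.* Take $y\notin Y$. The three values are attained by $P=\emptyset$, $P=\{y\}$, and $P=Y\cup\{y\}$. A nonempty $P$ with $p=0$ has $r=0$. If $p\ge1$, then $p-q/k\ge0$, so

$$\begin{aligned}M(pw_0+qw_1)&=\Big(p-\frac qk\Big)Mw_0+\frac qk\,M(kw_1+w_0)\\ &\ge\frac{p-q/k}{k+1}+\frac qk=\frac{p+q}{k+1}\ge r,\end{aligned}$$

where the last step is (1). ∎

## Composition with Costing

Costing (Zadrozny, Langford, & Abe 2003) keeps each weighted example with probability proportional to its importance, and then discards the importance. Write $D'=\text{WOA-Train}(D)$, and let $\text{Costing}(D')$ be the distribution of a kept example. It assigns each event $A$ the probability $E_{D'}[w\,I(A)]/E_{D'}[w]$. For completeness, we derive Theorem 4 of BLZ by their calculation.

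**Theorem 3.** (Reduction to binary classification) *Let $c(n,k)=\frac n{k+1}$ if $n\le k^2+k$, and $c(n,k)=\frac{n+1}{k+1}-\frac kn$ otherwise. For $h$ and $D$ as in Theorem 1,*

$$e_S(\text{WOA-Test}(h),D)\le e(h,\text{Costing}(D'))\;E_D[c(n,k)].$$

*Proof.* Taking $A$ to be the event that $h$ errs gives

$$e_W(h,D')=e(h,\text{Costing}(D'))\,E_{D'}[w].$$

Given $(x,Y)$, the mean importance is $(kw_1+(n-k)w_0)/n$. This equals $c(n,k)$ when $k\ge1$, and equals $n\le c(n,0)$ when $k=0$. Hence $E_{D'}[w]\le E_D[c(n,k)]$, and Theorem 1 finishes the proof. ∎

For multiclass problems the factor is $c(n,1)=\frac{n+1}2-\frac1n$, or about $n/2$. In this case both weights are at most $n-1$, so Theorem 1 also contains the bound $(n-1)\epsilon$ for unweighted one-against-all.

## Discussion

**Comparison with the Original Proof** Avoiding the optimization removes a delicate step. BLZ restrict the adversary to one false positive on the grounds that the error probability is sublinear in $p$. When false negatives are present, however, their cost is shared among the false positives, and a second false positive can raise the efficiency. For example, take $n=10$, $k=4$, and $q=2$, so that $w_0=w_1=2$. The ratio $r/(pw_0+qw_1)$ is $1/18$ at $p=1$ and $1/16$ at $p=2$. Their list of extremal strategies is correct, as Theorem 2 confirms, but sublinearity alone does not establish it. Inequality (1) covers such mixed patterns with no extra work.

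**Summary** When some label is accepted, each binary mistake accounts for at most $1/(k+1)$ of the error probability. When none is accepted, each of the $k$ false negatives accounts for $(n-k)/(kn)$. Each weight of the reduction is $n$ times the largest of these charges that applies to its type of mistake, and the theorem follows by adding up the charges.
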